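# Deciding two-variable logic with global and local Presburger quantification over ordered graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Benedikt, Lu, Perry and Tan showed that finite satisfiability is decidable for a guarded two-variable logic with linear constraints on neighbor counts and, separately, on global counts. We prove that decidability survives the addition of one linear order, which formulas may test but may not use as a guard. We also allow unguarded threshold and modulo counting, provided these quantifiers do not directly test the binary predicates that serve as guards. Over finite structures, the resulting logic contains theirs, two-variable logic with counting and a linear order, and two-variable logic with ultimately periodic counting. Its spectra are effectively ultimately periodic. Finite satisfiability is Ackermann-hard, and it becomes undecidable if a second order is added or either restriction is dropped.

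As a consequence, satisfiability and equivalence over finite acyclic graphs are decidable for graph neural network classifiers with Boolean inputs, rational weights, truncated ReLU activations, and no layer that mixes local and global aggregation. The proof extends the decomposition method for Petri net reachability to simple graphs of unbounded degree.

## 1 Introduction

Two-variable logic with counting, $\mathsf C^2$, has a decidable finite satisfiability problem [12, 21]. Decidability is also known for three logics that add to it or vary it in different ways.

- Charatonik and Witkowski [7] add a *linear order*. The problem is then equivalent to Petri net reachability.
- Benedikt, Kostylev and Tan [3] allow *ultimately periodic counting*, as in "$x$ has an even number of non-neighbors".
- Benedikt, Lu, Perry and Tan [5], building on [2, 6], allow *linear arithmetic on counts* in a guarded logic, $\mathsf{GandLP}^2$. A constraint compares either numbers of neighbors of one node or numbers of nodes in the whole graph. Mixing the two causes undecidability.

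Our main contribution is a decidable logic, $\mathsf{OrdP}^2$, that contains all three over finite structures and lets the order appear inside the arithmetic constraints. For example, consider
$$\forall x\ \big(\mathit{Seed}(x)\ \lor\ \#_y[E(x,y)\land y<x]\ \ge\ \#_y[E(x,y)\land x<y]\big).$$
Suppose the seeds of an undirected graph start active, and any other node becomes active once at least half of its neighbors are. The graph has an order satisfying this sentence exactly when every node eventually becomes active. We may conjoin further local constraints, or require that at most a tenth of the nodes be seeds.

The order also expresses acyclicity. Hence the decidability result of [5] for graph neural networks (GNNs) extends to networks whose inputs are directed acyclic graphs, such as circuits or citation graphs.

The earlier methods do not cover this combination. The reduction to counter automata in [7] relies on each element having boundedly many relevant neighbors. The proof in [5] copies part of a model and swaps edges among the copies, which need not respect an order. We instead decompose models in the manner of the Petri net reachability algorithm of Mayr, Kosaraju and Lambert [20, 15, 16, 18]. Our decomposition works on individual edges rather than counter values, and this lets us exclude parallel edges. It does not assume that Petri net reachability is decidable.

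Several ideas are borrowed. The splitting of behaviors into bases and periods, the use of edge swaps, and the terms king, noble, peasant, village and kernel come from [5], although our definitions differ. The shape of our pumped models follows [15, 16]. Lemma 22 combines an idea of Rackoff [22] with backward search in well-structured transition systems [1, 10]. Periodicity of spectra was known for $\mathsf C^2$ [14] and for the logic of [3], and is announced in [5] for the local fragment of $\mathsf{GandLP}^2$. Its analogue for Petri net languages is due to Hauschildt and Jantzen [13].

## 2 Two-variable Presburger logic with an order, GNNs, and our main results

**Definition 1 (Linear, hybrid linear, semilinear sets).** For a finite $P\subseteq\mathbb N^k$, let $P^*$ be the set of finite sums of vectors from $P$. A set $B+P^*$ with $B$ finite is *hybrid linear*, with *bases* $B$ and *periods* $P$. It is *linear* if $|B|=1$. A *semilinear* set is a finite union of linear sets.

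We use two standard facts.

- **(F1)** Presburger-definable sets are effectively semilinear [11].
- **(F2)** The set of solutions in $\mathbb N$ of a system of integer linear equations and inequalities is effectively hybrid linear, and hence so is each of its projections [8].

**Definition 2 (Ordered structure).** A vocabulary has unary and binary predicates. The binary ones are divided into *guard* predicates and *plain* predicates, with $=$ and $<$ plain. An *ordered structure* is a finite nonempty structure in which $<$ is a strict linear order. Self-loops are allowed.

**Definition 3 ($\mathsf{OrdP}^2$).** Formulas use the variables $x,y$, whose roles may be exchanged. They are built from atoms by Boolean connectives and the quantifiers below. Here $\#_y[\varphi]$ is the number of $y$ satisfying $\varphi$, the $\lambda_t$ and $\delta$ are integers, and $\circledast$ is $\ge$, $=$, or congruence $\equiv_m$ modulo some $m\ge1$.

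- **(Local Presburger quantifier)** $\sum_t\lambda_t\cdot\#_y[\epsilon_t(x,y)\land\varphi_t(x,y)]\circledast\delta$. Each $\epsilon_t$ is a *guard atom*, meaning $G(x,y)$ or $G(y,x)$ for a guard predicate $G$. The formulas $\varphi_t$ are arbitrary.
- **(Global Presburger quantifier)** $\sum_t\lambda_t\cdot\#_x[\varphi_t(x)]\circledast\delta$, where $y$ is not free in any $\varphi_t$.
- **(Unguarded quantifier)** $\#_y[\varphi(x,y)]\ge\delta$ or $\#_y[\varphi(x,y)]\equiv_m\delta$. Every guard atom in $\varphi$ must lie inside a further quantifier of $\varphi$.

A global quantifier is a sentence. The other two have $x$ free.

Ordinary guarded and unary quantifiers are special cases. If all binary predicates other than $=$ and $<$ are guards, the logic contains $\mathsf{GandLP}^2$. If all are plain, it contains the logics of [7] and [3]. The *spectrum* of a sentence is the set of sizes of the ordered structures satisfying it.

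**Theorem 4 (Main theorem).** *From an $\mathsf{OrdP}^2$ sentence one can compute $n,p\ge1$ such that, for $s\ge n$, membership of $s$ in the spectrum depends only on $s\bmod p$. In particular, finite satisfiability is decidable and the spectrum is effectively semilinear.*

The second sentence follows from the first by examining all structures of size below $n+p$. The next theorem shows that the restrictions in the logic are needed. Its proof, in Appendix B, adapts known reductions.

**Theorem 5 (Lower bounds).**

1. *Finite satisfiability of $\mathsf{OrdP}^2$ is Ackermann-hard. This holds already for $\mathsf{GandLP}^2$ over acyclic graphs with one binary predicate.*
2. *It is undecidable after any one of these changes: (a) adding a second linear order as a plain predicate, even without unguarded quantifiers; (b) allowing $<$ as a guard; (c) dropping the restriction on unguarded quantifiers.*

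**Classes of graphs.** For a guard predicate $S$ and a set $U$, the logic can say that $S$ is a *chain on $U$*: all $S$-edges are increasing and lie within $U$, all in- and out-degrees are at most one, and exactly one element of $U$ has no $S$-predecessor. In a finite structure, $S$ is then the successor relation of $<$ on $U$.

**Corollary 6.** *Let $E$ be a guard predicate. For $\mathsf{OrdP}^2$ sentences not mentioning $<$, satisfiability is decidable over each of the following classes of finite structures: those where $E$ is acyclic, those where $E$ is symmetric and connected, and those where $E$ has a Hamiltonian path.*

*Proof.* For the first class, require $E$-edges to increase. For the second, require symmetry and that at most one element has no earlier neighbor. For the third, require a chain on the whole domain that is contained in $E$. ∎

**GNN analysis.** We use the model of [5]. The input is a loop-free directed graph with Boolean node features. A layer replaces the feature vector $\xi(v)$ by
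$$\mathsf{TrReLU}\Big(\mathbf C\,\xi(v)+\mathbf A_{\rm out}\sum_{E(v,u)}\xi(u)+\mathbf A_{\rm in}\sum_{E(u,v)}\xi(u)+\mathbf R\sum_u\xi(u)+\mathbf b\Big).$$
The coefficients are rational, and $\mathsf{TrReLU}$ clips each coordinate to $[0,1]$. A node is accepted if its first final feature is at least $1/2$. The GNN is *non-mixing* if each layer has $\mathbf R=0$ or $\mathbf A_{\rm out}=\mathbf A_{\rm in}=0$.

**Corollary 7.** *For non-mixing GNNs in this model, it is decidable whether a GNN accepts some node of a finite acyclic graph, and whether two GNNs accept the same nodes of all such graphs. Both problems are Ackermann-hard.*

*Proof.* Each such GNN translates effectively into an equivalent $\mathsf{GandLP}^2$ formula [4, 5], so Corollary 6 applies. Hardness is shown in Appendix B. ∎

## 3 High-level proof outline

We first replace the logic by a problem about degrees.

**Definition 8 (Ordered graph, behavior, specification).** Fix finite sets $\Pi$ of *types* and $C$ of *colors*. An *ordered graph* has a finite nonempty linearly ordered set of vertices, each with a type. Each edge has a color and is directed from its smaller endpoint to its larger one. The graph must be *simple*: there are no loops, and two vertices are joined by at most one edge, regardless of color.

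The *behavior* of a vertex is the vector in $\mathbb N^{C\times\{\mathrm{in},\mathrm{out}\}}$ counting its edges. A *specification* consists of a linear set $\mathcal B^\pi$ of behaviors for each $\pi\in\Pi$ and a linear set $\Gamma\subseteq\mathbb N^\Pi$. A *model* is an ordered graph in which every vertex of type $\pi$ has its behavior in $\mathcal B^\pi$, and whose vector of type counts lies in $\Gamma$.

**Lemma 9 (Normal form).** *From an $\mathsf{OrdP}^2$ sentence one can compute finitely many specifications whose model sizes together form its spectrum.*

The proof is in Appendix A. Theorem 4 therefore follows from the next statement.

**Theorem 10.** *From a specification one can compute $n,p\ge1$ such that, for $s\ge n$, the existence of a model with $s$ vertices depends only on $s\bmod p$.*

If parallel edges were allowed, a model would essentially be a Petri net run, with edges as tokens. Simplicity demands that the tokens consumed by one vertex come from different producers. Copying does not achieve this by itself. If $u,v$ are joined by a double edge and we repeat them as $u_1v_1u_2v_2\cdots$, then $v_1$ still has only one possible supplier.

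We cut a model into intervals: single vertices called *kings*, and longer intervals called *villages*. Edges are handled in three ways.

1. Edges that only boundedly overlap one another can be put on *tracks* and described by a finite automaton.
2. Other edges between different intervals are described by linear equations. They point in the right direction automatically.
3. The remaining edges lie inside villages. Their colors are called *free*.

A *scheme* records this information. A model is *saturated* if each village has many subintervals in which every transition of its automaton occurs and many edges of each free color overlap. An unsaturated model fits a scheme of smaller rank (Lemma 15). A saturated model yields models of all sufficiently large sizes in a residue class, with a computable threshold (Theorem 23).

Two points need care. Every new king adds information that other vertices must record, so the rank has to ignore this information. Also, many overlapping edges may share a single source, whereas pumping needs many different sources. Lemma 22 supplies them.

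## 4 Proof of Theorem 10

Fix a specification. A *gap* is a position between consecutive vertices, before the first vertex, or after the last. An edge *crosses* the gaps between its endpoints. A *stub* is one end of an edge that is yet to be drawn. An edge joins an out-stub to an in-stub on a later vertex.

### 4.1 Tracks, schemes, and refinement

**Definition 11 (Tracks, states, transitions).** A *track* is a pair in $C\times\mathbb N$, and its color is its first component. A *tracking* of an ordered graph assigns tracks of the right color to some of its edges, so that no two edges on one track cross a common gap.

A *state* is a finite set of tracks with an equivalence relation. The state at a gap consists of the tracks of the edges crossing it. Two tracks are equivalent when their edges have the same source.

A *transition* is a tuple $(q,\pi,I,O,q')$, where $q,q'$ are states, $\pi$ is a type, and $I$ is a set of pairwise inequivalent tracks of $q$. The state $q'$ is obtained from $q$ by deleting $I$ and then adding $O$, if nonempty, as a new class. The set $O$ must be disjoint from the tracks that remain after the deletion. We call the elements of $I$ *arrivals* and those of $O$ *departures*. A *path* is a sequence of transitions with matching states.

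Under a tracking, each vertex has a transition, given by its type, its tracked edges and the two adjacent states. Its arrivals are inequivalent because the graph is simple.

**Lemma 12.** *Along a path, arrivals and departures on a track alternate, where an arrival precedes a departure of the same transition. The first such event is an arrival exactly when the track belongs to the initial state. The last is a departure exactly when it belongs to the final state. Joining each departure to the next arrival on its track creates no parallel edges.*

*Proof.* The first three claims follow from the definition. Two edges with the same source use tracks that stay equivalent until one of them ends. So they cannot arrive at the same transition. ∎

**Definition 13 (Scheme, king, village, fitting).** A *scheme* consists of *blocks* $1,\dots,k$ and states $q_0,\dots,q_k$, with $q_0$ and $q_k$ empty. Block $j$ has a finite nonempty set $T_j$ of transitions. It is either a *king*, with $|T_j|=1$, or a *village*, with a set $F_j\subseteq C$ of *free colors*.

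A *fitting* of a model to the scheme is a tracking together with a partition into consecutive nonempty intervals $V_1,\dots,V_k$, such that:

- the transitions of $V_j$ lie in $T_j$ and form a path from $q_{j-1}$ to $q_j$;
- if $j$ is a king, then $|V_j|=1$;
- if $j$ is a village, then every untracked edge inside $V_j$ has its color in $F_j$.

The *rank* of a village is $(|F_j|,|T_j|)$, ordered lexicographically. The rank of a scheme is the multiset of the ranks of its villages. We use the usual well-founded multiset order, in which replacing an element by finitely many smaller ones is a decrease.

**Definition 14 (Full, saturated).** An interval $J$ of a village $V_j$ is *$M$-full* if both of the following hold:

- every transition of $T_j$ occurs in $J$;
- for every $c\in F_j$, some gap is crossed by at least $M$ untracked $c$-edges with both ends in $J$.

A fitting is *$M$-saturated* if every village contains $M$ disjoint $M$-full intervals.

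**Lemma 15 (Refinement).** *From a scheme $\mathcal S$ and $M\ge1$ one can compute finitely many schemes of smaller rank with the following property. Every model that has a fitting to $\mathcal S$ which is not $M$-saturated has a fitting to one of them.*

*Proof.* Take a village $V_j$ without $M$ disjoint $M$-full intervals. Repeatedly cut off its shortest $M$-full prefix. This happens fewer than $M$ times. Make the last vertex of each such prefix a king. The rest of $V_j$ consists of at most $M$ nonempty intervals, none of them $M$-full. Make each such interval $J$ a village, as follows.

- If some $t\in T_j$ does not occur in $J$, give $J$ the free colors $F_j$ and the transitions $T_j\setminus\{t\}$.
- Otherwise, for some $c\in F_j$, each gap is crossed by fewer than $M$ untracked $c$-edges inside $J$. Scanning from left to right, put these edges on the first $M$ tracks of color $c$ not mentioned in $\mathcal S$. Give $J$ the free colors $F_j\setminus\{c\}$ and all transitions over the old and new tracks.

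The newly tracked edges lie inside $J$, so no boundary state and no transition outside $J$ changes. One village has been replaced by kings and villages of smaller rank. The possible resulting schemes can be listed from $\mathcal S$ and $M$. ∎

### 4.2 The linear system of a scheme

Until the end of Section 4.4, fix a scheme $\mathcal S$ with at least one village.

**Definition 16 (Kinds, profiles, pieces).** A *kind* is a triple $(c,i,j)$, where either $i<j$ are blocks and $c\in C$, or $i=j$ is a village and $c\in F_j$. The latter kinds are *internal*. In a fitting, the kind of an untracked edge gives its color and the blocks of its source and target.

A *profile* for block $j$ gives a number of in-stubs of each kind $(c,i,j)$ and a number of out-stubs of each kind $(c,j,i)$. It is *admissible* for a transition $t\in T_j$ of type $\pi$ if:

- its stubs, together with the arrivals and departures of $t$, give a behavior in $\mathcal B^\pi$;
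- for each king $i\ne j$, it has at most one stub *toward* $i$, that is, of a kind involving $i$.

By (F2), the admissible profiles for $(j,t)$ form a hybrid linear set. Fix a representation, with no periods if the set is empty. Its bases and periods, tagged with $(j,t)$, are the *pieces*.

No period has a stub toward a king other than its own block, since those coordinates are bounded. For a multiset $\mathbf x$ of pieces, let $|\mathbf x|$ be its number of bases and $\mathbf x|_j$ its restriction to block $j$. The *weight* of $\mathbf x$ counts its stubs together with the arrivals and departures of the transitions of its bases.

**Definition 17 (The system; common and rare).** Let $X$ be the set of multisets $\mathbf x$ of pieces that satisfy the following conditions.

- **(Flow)** In block $j$, count each transition once for each of its bases in $\mathbf x$. At each state $q$, outflow minus inflow equals $[q=q_{j-1}]-[q=q_j]$. A king has exactly one base.
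- **(Match)** For each kind, $\mathbf x$ has equally many out-stubs and in-stubs.
- **(Count)** The type counts of the bases lie in $\Gamma$.

Any fitting gives an element of $X$, by writing each vertex's profile as a base plus periods. If $X$ is empty, there is no fitting and Theorem 23 below is vacuous, so assume it is not empty.

By (F2), $X$ is hybrid linear. Let $\mathbf h$ be the sum of its periods. A piece is *common* if it occurs in $\mathbf h$, and *rare* otherwise. A kind is *common* if some common piece has a stub of that kind, and *rare* otherwise.

We have $X+\mathbf h\subseteq X$, so $\mathbf h$ satisfies the homogeneous forms of (Flow) and (Match). In particular, the bases of kings are rare. From the bases of $X$ we compute a bound $R$ on the total number of rare pieces in any element of $X$.

**Definition 18 (Effect, round, viable).** Let $j$ be a village. The *effect* of a multiset of its pieces on $c\in F_j$ is the number of out-stubs minus the number of in-stubs of kind $(c,j,j)$. A *round* is a multiset of common pieces of $j$ that has a base for every transition of $T_j$ and has equal inflow and outflow at every state.

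The scheme is *viable* if, for every village $j$, the graph of transitions $T_j$ is strongly connected and there are two rounds: $\mathsf{up}_j$, whose effects are all positive, and $\mathsf{down}_j$, whose effects are all negative.

**Lemma 19.** *Viability is decidable, and the rounds can be computed when they exist. One can compute $M_0$ such that $\mathcal S$ is viable whenever it has an $M_0$-saturated fitting.*

*Proof.* The first claim follows from (F2). Let $Z$ bound the number of stubs in a piece, and put
$$E=Z\big(2R+(1+\max_j|T_j|)^2\big),\qquad M_0=R+|C|E+2.$$
Consider a village $j$ in an $M_0$-saturated fitting. Every transition of $T_j$ occurs more than $R$ times, so it has a common base. Two disjoint full intervals show that $T_j$ is strongly connected. If $F_j$ is empty, then $\mathbf h|_j$ serves as both rounds.

Otherwise, for each $c\in F_j$, take a prefix of $V_j$ ending at a gap crossed by at least $M_0$ edges of kind $(c,j,j)$. Its effect on a free color is the number of untracked internal edges of that color crossing the gap. So all its effects are nonnegative, and its effect on $c$ is at least $M_0$.

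Delete the rare periods of this prefix and replace its rare bases by common ones. Extend it by at most $(|T_j|+1)^2$ common bases to a closed path using every transition. The result is a round, and each effect has changed by at most $E$. The sum of these rounds over $c\in F_j$ has all effects at least $M_0-|C|E>0$. Using suffixes in place of prefixes gives $\mathsf{down}_j$. ∎

### 4.3 Joining stubs without parallel edges

**Lemma 20 (Matching).** *Let $Y,Y'$ be disjoint sets of vertices in a simple graph. Suppose each carries exactly $N>2D^2$ designated stubs, and each vertex of $Y\cup Y'$ has at most $D$ edges and designated stubs in total. Then the designated stubs of $Y$ can be matched with those of $Y'$ so that the graph stays simple.*

*Proof.* Choose a matching that maximizes the number of adjacent pairs in the resulting multigraph. Suppose a new edge $uu'$, with $u\in Y$, is parallel to another edge. At most $D^2$ new edges $vv'$, with $v\in Y$, have $v$ adjacent to $u'$. At most $D^2$ have $v'$ adjacent to $u$. Choose a new edge with neither property, and replace $uu',vv'$ by $uv',vu'$. This gains two adjacent pairs and loses at most one, a contradiction. ∎

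The second lemma is independent of schemes. Fix finite sets of colors $F\subseteq C'$ and a finite set of *symbols*. Each symbol has a base and a finite list of periods in $\mathbb N^{C'\times\{\mathrm{in},\mathrm{out}\}}$. A *letter* is a symbol together with a multiset of its periods. Its stubs are given by the sum of the base and those periods. For a regular language $\mathcal L$ over the symbols, an *$\mathcal L$-word* is a sequence of letters whose symbols spell a member of $\mathcal L$.

**Definition 21 (Left wiring, rich).** A *left wiring* of a word is a simple graph on its positions, obtained by joining every in-stub to its own out-stub of the same color on an earlier letter. Out-stubs may remain unused. The wiring is *$B$-rich* if, for every $c\in F$, at least $B$ different letters have an unused out-stub of color $c$. *Right wirings* and their richness are defined by reversing the word and exchanging in and out.

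**Lemma 22 (Start-up).** *Given $\mathcal L$ and $B$, one can decide whether some $\mathcal L$-word has a $B$-rich left wiring, and find one if so. One can also compute $M$ such that the answer is positive whenever some $\mathcal L$-word has a left wiring and $B|F|$ disjoint intervals $J$ with this property: for each $c\in F$, some gap is crossed by at least $M$ edges of color $c$ with both ends in $J$. The same holds for right wirings.*

*Proof.* By symmetry, it suffices to treat left wirings.

**A transition system.** Fix a deterministic automaton for $\mathcal L$. A *configuration* $(a,d,\mu)$ consists of an automaton state $a$, a *demand* $d\in\{0,\dots,B\}^F$, and a finite multiset $\mu$ of vectors in $\mathbb N^{C'}$. Each member of $\mu$ lists the available out-stubs of one earlier letter. A *step* reads a letter, updates $a$, and does the following.

1. For each in-stub of the letter, it subtracts one from the entry of that color in some member of $\mu$. Different in-stubs use different members, and entries stay nonnegative.
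2. For each $c\in F$ with $d(c)>0$, it may *reserve* one out-stub of color $c$ of the letter and decrement $d(c)$.
3. It adds the vector of the letter's unreserved out-stubs to $\mu$.

The initial configuration has demand $B$ for every color of $F$ and has $\mu$ empty. Let $U$ be the set of configurations from which an accepting state with demand $0$ can be reached. An $\mathcal L$-word with a $B$-rich left wiring exists exactly when the initial configuration lies in $U$.

**Computing $U$.** Put $(a,d,\mu)\le(a,d,\mu')$ if some injection maps each member of $\mu$ to a pointwise larger or equal member of $\mu'$. This is a well-quasi-order by the lemmas of Dickson and Higman. A larger configuration can imitate any step of a smaller one, so $U$ is upward closed. Let $\|z\|$ be the number of members of the multiset of $z$ plus the sum of all their entries.

Suppose that a configuration $w$ has a step to a configuration above $z$. The letter read must supply its reserved stubs and cover at most one member of $z$. At most $\|z\|+|F|$ of its periods are needed for this. Drop the others, together with the corresponding subtractions. The number $\ell$ of in-stubs is now computably bounded. Then shrink $w$ to what is needed for $z$ and for these $\ell$ subtractions. This gives $w'\le w$ with $\|w'\|\le\|z\|+2\ell$ that still has a step to a configuration above $z$.

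Thus a bounded search finds a finite basis for the predecessors of the upward closure of $z$. Starting from the accepting configurations with demand $0$, repeatedly add predecessors. This increasing sequence of upward closed sets stabilizes, and we obtain a finite basis of $U$. That decides existence, and exhaustive search finds a witness. Let $M$ exceed $\|z\|$ for every basis element $z$.

**Using the intervals.** Take a word with a left wiring and intervals $J_1<\dots<J_r$ as in the statement, where $r=B|F|$. Choose $c_1,\dots,c_r$ listing each color of $F$ exactly $B$ times. Let $d_i$ count the colors in $c_i,\dots,c_r$, so that $d_{r+1}=0$. Following the word and its wiring without reserving anything gives an automaton state and a multiset at every gap.

We show by downward induction that these data at the start of $J_i$, with demand $d_i$, form a configuration in $U$. For $i=r+1$ we use the end of the word, where the claim is clear.

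For the inductive step, take the gap in $J_i$ provided for color $c_i$. The configuration there with demand $d_{i+1}$ lies in $U$, because we can follow the word to the next starting point. So it is above a basis element $z$, through some injection. The members created within $J_i$ have $c_i$-entries summing to at least $M>\|z\|$. One of them therefore has a larger $c_i$-entry than the injection requires. Decrementing that entry leaves a configuration above $z$, and hence in $U$.

We can reach this configuration from the start of $J_i$ with demand $d_i$. Follow the word, but reserve a $c_i$-stub at the letter that created this member. All subtractions up to the gap remain possible, since the original entry was still positive there. This completes the induction. The case $i=1$ puts the initial configuration in $U$. ∎

### 4.4 From a saturated model to pumped models

**Theorem 23 (Pumping).** *From $\mathcal S$ one can compute $M,n,p\ge1$ with the following property. If a model with $s$ vertices has an $M$-saturated fitting to $\mathcal S$, then the specification has a model with $s'$ vertices for every $s'\ge n$ with $s'\equiv s\pmod p$.*

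*Proof.* If $\mathcal S$ is not viable, take $M=M_0$ and the claim is vacuous. Otherwise fix the rounds $\mathsf{up}_j$ and $\mathsf{down}_j$. Replace $\mathbf h$ by a multiple large enough that, for every village $j$,
$$\mathsf{mid}_j:=\mathbf h|_j-\mathsf{up}_j-\mathsf{down}_j$$
is a round. The effects of these three rounds sum to zero, by the homogeneous form of (Match). Put $p=|\mathbf h|\ge1$. Let $D_0\ge1$ bound the weights of all $\mathsf{up}_j$ and $\mathsf{down}_j$, and put $B=D_0^2+D_0+1$.

We will choose $M\ge\max(M_0,\,2B|C|+2)$ in Step 2. Let $\mathcal G$ be a model with $s$ vertices and an $M$-saturated fitting. Split its profiles into pieces, obtaining $\mathbf x\in X$.

**Step 1: the kernel.** Cut each village $V_j$ into a *left half* and a *right half*, each containing more than $B|C|$ disjoint $M$-full intervals. Let $r_j$ be the state at the cut.

An arrival or departure of $\mathcal G$ is *external* if its edge joins different blocks. A *noble* is a village vertex that has a rare piece or an external arrival or departure. The *core* of a king or noble consists of its base and its rare periods. The *kernel* records:

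- the core of each king;
- the block, half, transition, core, and external arrivals and departures of each noble;
- the states $r_j$.

There are at most $R$ rare pieces. Each village has at most one external arrival and one external departure per track. So the kernel belongs to a finite set of *candidates*, computable from $\mathcal S$ and independent of $M$.

Each half contains every transition of $T_j$. This gives the following fact.

> $(*)$ Suppose some transition of $T_j$ has an arrival or departure on track $\tau$. If $\tau\in q_{j-1}$, then $V_j$ has exactly one external arrival on $\tau$, and it lies in the left half. Otherwise $V_j$ has none. The symmetric statement holds for $q_j$, external departures and the right half.

**Step 2: openings and closings.** Fix a candidate kernel and a village $j$. We apply Lemma 22 with $F=F_j$, and with $C'$ the disjoint union of $F_j$ and the tracks of $\mathcal S$.

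The symbols are the nobles of $j$, each with its core, and the common bases of $j$, which we call *peasants*. A letter adds any common periods of the symbol's transition. For the purposes of Lemma 22, the stubs of a letter are:

- its stubs of internal kinds;
- one in-stub for each non-external arrival and one out-stub for each non-external departure, colored by the track.

No arrival or departure of a peasant is external.

An *opening* is a word whose transitions form a path from $q_{j-1}$ to $r_j$, and which contains each noble of the left half exactly once and no other noble. A *closing* is defined likewise, from $r_j$ to $q_j$, with the nobles of the right half. Both are regular conditions on symbols.

Choose $M$ at least as large as the thresholds of Lemma 22 for the openings and closings of all candidates and all villages. Whenever they exist, compute an opening $\alpha_j$ with a $B$-rich left wiring and a closing $\beta_j$ with a $B$-rich right wiring.

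They do exist for the kernel of $\mathcal G$. The left half of $V_j$ is an opening. The edges of $\mathcal G$ inside it form a left wiring, and its full intervals satisfy the hypothesis of Lemma 22. The right half is symmetric.

**Step 3: a computable solution.** Let $\mathbf a$ consist of the cores of the kings and all pieces of all $\alpha_j$ and $\beta_j$. For each candidate that passed Step 2 and each residue $\rho$ modulo $p$, use (F2) to look for $\mathbf y\in X$ with
$$\mathbf y\ge\mathbf a+\mathbf h,\qquad \mathbf y=\mathbf a\text{ on rare pieces},\qquad |\mathbf y|\equiv\rho\pmod p.$$
If there is one, fix it, and let $D\ge1$ bound the weight of $\mathbf y+\mathbf h$. Choose $n\ge1$ to be at least $|\mathbf y|+(3D^2+1)p$ for all these choices. Now $M,n,p$ have been computed from $\mathcal S$ alone.

For the kernel of $\mathcal G$ and the residue of $s$, such a $\mathbf y$ exists. Indeed, $\mathbf x$ agrees with $\mathbf a$ on rare pieces, so adding a large multiple of $\mathbf h$ to $\mathbf x$ gives a solution. Work with the $\mathbf y$ fixed for this kernel and residue. It remains to build a model with $|\mathbf y|+Np$ vertices for every $N>3D^2$.

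**Step 4: the vertices.** For a village $j$, put $\mathsf{rest}_j=(\mathbf y-\mathbf a)|_j$. This is a round. It consists of common pieces and dominates $\mathbf h|_j$, and both $\mathbf y$ and $\mathbf a$ satisfy (Flow).

Since $T_j$ is strongly connected, any round can be written as a word of peasants that forms a closed path at $r_j$. To do so, list its bases along an Euler tour and attach each period to a base with the same transition. Fix such words, and let village $j$ be
$$\alpha_j\ \ \mathsf{up}_j^N\ \ \mathsf{rest}_j\ \ \mathsf{mid}_j^N\ \ \mathsf{down}_j^N\ \ \beta_j.$$
Give each king all of its pieces in $\mathbf y+N\mathbf h$, and concatenate the blocks.

The pieces sum to $\mathbf y+N\mathbf h\in X$. So the number of vertices is $|\mathbf y|+Np$, the type counts lie in $\Gamma$, and every profile is admissible. Each king and noble of $\mathcal G$ occurs exactly once. Each village vertex needs at most $D$ edges. We obtain a model once all stubs, arrivals and departures are realized by a simple graph.

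**Step 5: the edges.** We add edges in five stages, keeping the graph simple.

*(a) Copied edges.* Copy from $\mathcal G$ the tracked edges between different blocks, and the edges of rare kinds between different villages. All their endpoints are kings or nobles. Stubs of rare kinds lie only in rare pieces, and these are where they were in $\mathcal G$. So the copied edges use exactly the external arrivals and departures and the stubs of those kinds. No two of them are parallel, since $\mathcal G$ is simple.

*(b) Untracked edges at kings.* Join each king to every vertex that has a stub toward it, using the color of that stub. By (Match), this uses exactly the king's stubs. By admissibility, these edges are not parallel to one another.

Suppose a copied edge joins a king to a vertex $v$. Then $v$ had no stub toward that king in $\mathcal G$. Such stubs lie only in bases, and $v$ has kept its base. So no conflict with stage (a) arises.

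*(c) Tracks inside a village.* Consider a track $\tau$ on which some transition of $T_j$ has an arrival or departure. If $\tau\in q_{j-1}$, then by $(*)$ the external arrival on $\tau$ lies in $\alpha_j$. By Lemma 12, the first event on $\tau$ in $\alpha_j$ is an arrival. It must be the external one, since otherwise the left wiring could not supply it. If $\tau\notin q_{j-1}$, there is no external arrival and the first event is a departure. The right end is symmetric.

Hence the non-external events on $\tau$ alternate, starting with a departure and ending with an arrival. Join each of these departures to the next arrival. By Lemma 12, no parallel edges arise.

Alternation forces the track edges of the left wiring of $\alpha_j$ to be exactly the edges just drawn inside $\alpha_j$. So we may add the other edges of that wiring. Do the same for $\beta_j$.

*(d) Greedy wiring of free colors.* Process the internal in-stubs of $\mathsf{up}_j^N$ from left to right. To supply an in-stub of color $c$ at a vertex $v$, draw from the following pool:

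- $B$ fixed out-stubs of color $c$, on different letters of $\alpha_j$, that its wiring left unused;
- the internal out-stubs of color $c$ on the letters of $\mathsf{up}_j^N$ before $v$.

Each complete copy of $\mathsf{up}_j$ has positive effect. So at least $B-D_0>D_0^2$ stubs of the pool are unused. The vertex $v$ has at most $D_0$ neighbors, and each holds at most $D_0$ of these stubs. We can therefore use a stub on a non-neighbor.

Continue from left to right through $\mathsf{rest}_j\,\mathsf{mid}_j^N$, now drawing on all earlier unused internal out-stubs. Write $e$ for the effect on $c$. We have $e(\alpha_j)\ge0$, and for $0\le i\le N$,
$$N\,e(\mathsf{up}_j)+i\,e(\mathsf{mid}_j)=(N-i)\,e(\mathsf{up}_j)-i\,e(\mathsf{down}_j)\ge N.$$
The word $\mathsf{rest}_j$ and the current copy of $\mathsf{mid}_j$ consume at most $2D$ stubs. So at least $N-2D>D^2$ suitable stubs are always available, and one of them lies on a non-neighbor.

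Finally, wire the internal out-stubs of $\mathsf{down}_j^N$ from right to left, using the richness of $\beta_j$. This mirrors the treatment of $\mathsf{up}_j^N$.

*(e) The remaining stubs.* For an internal kind $(c,j,j)$, all unused in-stubs lie in $\mathsf{down}_j^N\beta_j$, and all unused out-stubs lie before that word. By (Match), their numbers are equal. This number is $-N\,e(\mathsf{down}_j)-e(\beta_j)\ge N$.

For a common kind between two different villages, all out-stubs also precede all in-stubs. Their numbers are equal by (Match), and are at least $N$ because $\mathbf h$ contains stubs of that kind.

Apply Lemma 20 to these kinds, one after another. Every stub is now used, every edge points forward, and the graph is simple. ∎

### 4.5 Putting it all together

*Proof of Theorem 10.* We build a tree of schemes. The root has one village, with all colors free, no tracks, and one transition for each type. Every model has a fitting to it.

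A scheme without villages is a leaf. For any other scheme $\mathcal S$, compute $M_{\mathcal S},n_{\mathcal S},p_{\mathcal S}$ by Theorem 23. Its children are the schemes that Lemma 15 gives for $\mathcal S$ and $M_{\mathcal S}$. The tree is finitely branching, and ranks decrease along its branches. By König's lemma it is finite, so we can compute it.

Let $p$ be the product of all $p_{\mathcal S}$. Let $n$ exceed every $n_{\mathcal S}$ and the number of blocks of every scheme in the tree.

Take a model with $s\ge n$ vertices. Starting at the root, use Lemma 15 to descend for as long as the current fitting is not saturated. We never reach a scheme without villages, since its models have fewer than $n$ vertices. So we stop at some $\mathcal S$ with an $M_{\mathcal S}$-saturated fitting. Theorem 23 then gives a model of every size $s'\ge n$ with $s'\equiv s\pmod p$. ∎

Together with Lemma 9, this proves Theorem 4.

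## 5 Discussion

Unmixed local and global Presburger quantification stays decidable over finite structures with one linear order that is not used as a guard. The same proof handles self-loops, congruences, and unguarded periodic counting over plain predicates, all of which are raised in the discussion of [5].

We do not determine the exact complexity. The problem is Ackermann-hard, but our termination argument does not give an Ackermannian upper bound. We also leave open the case of a linear preorder, which would model a numerical node attribute with ties, and the case of the ancestor order of a tree.

## References

1. P. A. Abdulla, K. Čerāns, B. Jonsson, Y.-K. Tsay. General decidability theorems for infinite-state systems. LICS 1996.
2. B. Bednarczyk, M. Orłowska, A. Pacanowska, T. Tan. On classical decidable logics extended with percentage quantifiers and arithmetics. FSTTCS 2021.
3. M. Benedikt, E. V. Kostylev, T. Tan. Two variable logic with ultimately periodic counting. ICALP 2020.
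4. M. Benedikt, C.-H. Lu, B. Motik, T. Tan. Decidability of graph neural networks via logical characterizations. ICALP 2024.
5. M. Benedikt, C.-H. Lu, A. Perry, T. Tan. Deciding two-variable logic with global and local Presburger quantification. arXiv:2610.39108, 2026.
6. M. Benedikt, C.-H. Lu, T. Tan. Analysis of logics with arithmetic. arXiv:2508.03574, 2025.
7. W. Charatonik, P. Witkowski. Two-variable logic with counting and a linear order. *Logical Methods in Computer Science*, 2016.
8. D. Chistikov, C. Haase. The taming of the semi-linear set. ICALP 2016.
9. W. Czerwiński, Ł. Orlikowski. Reachability in vector addition systems is Ackermann-complete. FOCS 2021.
10. A. Finkel, Ph. Schnoebelen. Well-structured transition systems everywhere! *Theoretical Computer Science*, 2001.
11. S. Ginsburg, E. H. Spanier. Semigroups, Presburger formulas, and languages. *Pacific Journal of Mathematics*, 1966.
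12. E. Grädel, M. Otto, E. Rosen. Two-variable logic with counting is decidable. LICS 1997.
13. D. Hauschildt, M. Jantzen. Petri net algorithms in the theory of matrix grammars. *Acta Informatica*, 1994.
14. E. Kopczyński, T. Tan. Regular graphs and the spectra of two-variable logic with counting. *SIAM Journal on Computing*, 2015.
15. S. R. Kosaraju. Decidability of reachability in vector addition systems. STOC 1982.
16. J.-L. Lambert. A structure to decide reachability in Petri nets. *Theoretical Computer Science*, 1992.
17. J. Leroux. The reachability problem for Petri nets is not primitive recursive. FOCS 2021.
18. J. Leroux, S. Schmitz. Demystifying reachability in vector addition systems. LICS 2015.
19. A. Manuel. Two variables and two successors. MFCS 2010.
20. E. W. Mayr. An algorithm for the general Petri net reachability problem. STOC 1981.
21. I. Pratt-Hartmann. Complexity of the two-variable fragment with counting quantifiers. *Journal of Logic, Language and Information*, 2005.
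22. C. Rackoff. The covering and boundedness problems for vector addition systems. *Theoretical Computer Science*, 1978.

## A Proof of Lemma 9: normal form

**Step 1: naming subformulas.** Work from the inside out. Replace each local or unguarded quantifier $P(x)$ by a fresh unary predicate, with a conjunct defining that predicate. For each global quantifier, branch on its truth value and record the choice as a constraint. Keep the branches that make the sentence true. This gives finitely many sentences
$$\gamma\ \land\ \bigwedge_i\forall x\,\big(U_i(x)\leftrightarrow P_i(x)\big),$$
whose spectra together form the original spectrum. Here $\gamma$ is a Boolean combination of global quantifiers, and all counted formulas are quantifier-free. Those counted by unguarded quantifiers contain no guard atom. Fix one such sentence.

**Step 2: quiet pairs.** We adapt the silent types used for $\mathsf C^2$ [21]. A *1-type* is the complete atomic description of one element, including its loops. A *2-type* is the complete atomic description of a pair $u<v$, including both 1-types.

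A 1-type decides each $U_i$, and so *imposes* either $P_i$ or its negation. An *upper bound* is an imposed negation of an unguarded quantifier $\#_y[\psi]\ge\delta$. A pair is *watched* if an upper bound at one of its elements counts the other. A 2-type is *quiet* if it describes an unwatched pair in which no guard atom holds.

Let $K$ be the sum of $|\delta|$ over the unguarded threshold quantifiers. Put $L=2K+1$, and let $m$ be the product of the moduli of the unguarded quantifiers.

Suppose that in a model, $L$ elements of 1-type $\pi$ all precede $L$ elements of 1-type $\pi'$. At most $2LK<L^2$ of the pairs between them are watched. Take an unwatched pair and make its guard atoms false. It stays unwatched, because unguarded quantifiers do not test guard atoms. So there is a quiet 2-type from $\pi$ to $\pi'$.

**Step 3: the specification.** A *label* consists of a 1-type and, for each 1-type $\pi$, the numbers of $\pi$-elements before and after an element. Each number $a$ is recorded as $(\min(a,L),\,a\bmod m)$.

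Keep only the labels that respect Step 2. That is, if a label of 1-type $\pi'$ records at least $L$ earlier $\pi$-elements and at least $L$ later $\pi'$-elements, then a quiet 2-type from $\pi$ to $\pi'$ must exist.

A label is *first* if all its records of earlier elements are $(0,0)$. It is *early* if it records fewer than $L$ earlier elements of its own 1-type. Define *last* and *late* symmetrically.

The vertex types are the labels. A color consists of a source label, a target label, a 2-type agreeing with their 1-types, and a flag. The flag may be set only if the two labels are related as those of consecutive elements must be. A vertex must satisfy the following conditions.

1. The colors of its edges show its own label at its end.
2. It has no flagged in-edge if it is first, and exactly one otherwise. The same holds for out-edges and last.
3. For each $\pi$, suppose it records $(a,b)$ for the earlier $\pi$-elements. Then it has exactly $a$ in-edges from early $\pi$-vertices, and its number of in-edges from all $\pi$-vertices is $b$ modulo $m$. The same holds for later elements, out-edges and late vertices.
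4. Everything that its 1-type imposes is true when counting is restricted to the vertex itself and its neighbors.

Globally, we require $\gamma$ and exactly one first vertex.

All these conditions are Presburger-definable, and hence semilinear by (F1). Split each vertex type according to the linear components of its set of behaviors. Then split the resulting global constraint into its linear components. This gives finitely many specifications.

**Step 4: correctness.** Given a model of the sentence, label its elements truthfully, join *every* pair by an edge, and flag the consecutive pairs. The result is a model of one of the specifications.

Conversely, take a model of a specification. The flagged edges form disjoint increasing paths that cover the vertices, each starting at a first vertex. So there is only one path, and it is the successor relation. By induction from both ends, all labels are truthful.

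By condition 3 and simplicity, each vertex is adjacent to all earlier early vertices and all later late vertices. So if $u<v$ are not adjacent, then $u$ is not early and $v$ is not late. The label of $v$ then guarantees a quiet 2-type between their 1-types. Fix one such 2-type for each ordered pair of 1-types, and use it on all these non-adjacent pairs. Give each adjacent pair the 2-type in its color.

Quiet pairs contribute nothing to local quantifiers or to upper bounds, and they cannot violate lower bounds. By condition 3, the number of non-neighbors of each 1-type on each side of a vertex is divisible by $m$. So they do not affect unguarded congruences either. Condition 4 and the global constraint now show that the structure satisfies the sentence. Both directions preserve size. ∎

## B Proof of Theorem 5: lower bounds

**Ackermann-hardness.** Petri net reachability is Ackermann-hard [9, 17]. Given a net with initial and final markings, add a transition $t_{\rm in}$ that only produces the initial marking and a transition $t_{\rm out}$ that only consumes the final one. Use one unary label for each place and each transition, and require the following.

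- Every vertex has exactly one label, and every edge joins a place vertex and a transition vertex.
- A place vertex has exactly one in-neighbor and one out-neighbor.
- For each place, a $t$-vertex has as many in-neighbors with that label as $t$ consumes from it, and as many out-neighbors as $t$ produces in it.
- There is exactly one $t_{\rm in}$-vertex and exactly one $t_{\rm out}$-vertex.

This is a $\mathsf{GandLP}^2$ sentence. A firing sequence gives an acyclic model, with one vertex per firing and one per token. Conversely, sort an acyclic model topologically, with $t_{\rm in}$ first and $t_{\rm out}$ last. Its transition vertices form a firing sequence.

For Corollary 7, note that $\mathsf{TrReLU}(z-\delta+1)$ is the truth value of $z\ge\delta$ for integers $z,\delta$. So local layers can compute whether a vertex violates one of the first three conditions. Subsequent global layers can check that no vertex does, and that the last condition holds. Hardness of equivalence follows by comparison with a GNN that rejects everything.

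**A second order.** We reduce from Post's correspondence problem; compare [19, 7]. Let the instance consist of pairs $(u_i,v_i)$ of nonempty words. Label each element by an index or by a letter.

A chain on the whole domain, together with unary predicates for automaton states, expresses any regular condition on the sequence of labels. Require the labels to spell a nonempty concatenation of blocks $i\,u_i$ in the first order, and of blocks $i\,v_i$ in the second. Require also a chain on the index elements that increases in both orders, and such a chain on the letter elements.

The two orders then agree on the indices and agree on the letters. So a finite model exists exactly when the instance has a solution. No unguarded quantifier is used.

**The other two changes.** Either change lets a local quantifier refer to the size of a unary predicate $B$, and we can apply the usual encoding of multiplication, as in [2]. If $<$ is a guard and $x\notin B$, this size is
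$$\#_y[y<x\land B(y)]+\#_y[x<y\land B(y)].$$
If unguarded quantifiers are unrestricted, assert $\forall x\forall y\,G(x,y)$ for a guard predicate $G$ and use $\#_y[G(x,y)\land B(y)]$.

For disjoint unary predicates $A,B,W$ and a fresh guard predicate $S$, require that:

- all $S$-edges go from $A$ to $W$;
- each element of $A$ has exactly $|B|$ successors under $S$;
- each element of $W$ has exactly one predecessor under $S$.

Such an $S$ exists exactly when $|W|=|A|\cdot|B|$. Global quantifiers express addition and constants. Hence Hilbert's tenth problem reduces to finite satisfiability. ∎
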